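\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\D}{\overline{\Delta}_K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Convergence of OPE in topic models:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inferring the topic mixture of a document is a non-concave maximization problem. Than and Doan proposed the stochastic algorithm OPE for it, and stated that the iterates converge to a stationary point at rate $O(1/t)$. That statement is false at full strength: the rate fails almost surely for a document of three words, and on some inputs the iterates almost surely have no limit. In this paper we give a short proof of a corrected theorem. One Taylor expansion and one variance computation show that, almost surely, the sampled objectives converge and every limit point of the iterates is stationary. The iterates themselves converge unless the Dirichlet parameter $\alpha$ is a fraction in $(0,1]$ whose denominator is less than the number $K$ of topics. The usual choice $\alpha=1/K$ is therefore covered. Finally, at a nondegenerate limit we obtain the rates $O(\sqrt{\log\log t/t})$ in distance and $O(\log\log t/t)$ in objective value, and show that both are sharp.
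\end{abstract}

\section{Introduction}

Latent Dirichlet allocation (LDA) \citep{BNJ03} describes each document as a mixture of $K$ topics. Using the model requires an estimate of that mixture, and finding the most probable one is NP-hard when the prior favors sparsity \citep{SontagR11}. A natural goal is then a stationary point of the log-posterior $f$.

\citet{ThanD15} designed \emph{Online Maximum a Posteriori Estimation} (OPE) for this goal. It builds random approximations $F_t$ of $f$, and iterates $\bth_t$ that move with step size $1/t$. Their main theorem makes three assertions:
\begin{itemize}
\item[(A)] $F_t$ converges to $f$;
\item[(B)] $\bth_t$ converges to a local maximum or stationary point of $f$;
\item[(C)] the convergence in (B) has rate $O(1/t)$.
\end{itemize}
Their proof takes the existence of the limit, and its rate, as evident from the step size. The work in it goes into (A) and into the stationarity of the limit.

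Our first contribution is a short, complete proof of a corrected statement (Theorem~\ref{thm-main}). Half a page gives (A) and the stationarity of every limit point, on all inputs. The idea is to add the sampling error to the optimality gap, and to observe that the square of this sum has summable increments. No limit theorem of probability is needed. A separate lemma supplies the existence of the limit, and hence (B), for all but finitely many values of the Dirichlet parameter, given $K$.

Our second contribution is to show that the correction is necessary. We do not prove (B) and (C) as printed, because both are false. Assertion (C) fails whether the error is measured by distance, objective value or optimality gap (Example~\ref{ex-rate}). Assertion (B) fails on some input for every rational Dirichlet parameter in $(0,1)$ (Proposition~\ref{prop-nolimit}). We also find the rate that replaces (C) at nondegenerate limits (Proposition~\ref{prop-upper}).

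\medskip
\textsc{Organization:} Section~\ref{sec-related} reviews earlier work. Section~\ref{sec-ope} recalls OPE, proves the convergence theorem, and compares the proof with the original one. Section~\ref{sec-sharp} contains the rates and the counterexamples; Theorem~\ref{thm-main} does not depend on it. Section~\ref{sec-concl} concludes.

\medskip
\textsc{Notation:} Vectors are in bold, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $f'$ is the gradient of $f$, with entries $\partial_k f$. We fix $K\ge2$ and $0<\epsilon<1/K$, and put
\[
\D=\Big\{\mbf{x}\in\mathbb{R}^K:\ \sum_k x_k=1,\ x_k\ge\epsilon \text{ for all } k\Big\}.
\]
Its vertex $\mbf{v}_k$ has all coordinates but the $k$th equal to $\epsilon$. Constants implied by $O(\cdot)$ depend only on the input in Section~\ref{sec-ope}, and may also depend on the run of the algorithm in Section~\ref{sec-sharp}.

\section{Related work}\label{sec-related}

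OPE belongs to the family of online Frank--Wolfe methods \citep{Hazan12}. For non-convex objectives, such methods are analyzed through the Frank--Wolfe gap and a one-step Taylor estimate \citep{Lacoste16}, as is also done by \citet{ThanD15}. We use the same two tools. The closest general results known to us are those of \citet{Lafond15}. In the non-convex case they bound the smallest gap in a window of iterations, for step sizes $t^{-a}$ with $1/2\le a<1$. This covers neither the step size of OPE nor the whole sequence of iterates. For a strongly convex loss with an interior optimum they get an error $O(\log^2t/t)$ with high probability, by bounding the gap below by a multiple of the square root of the error. Proposition~\ref{prop-upper} combines a local form of that bound with the change of variable of \citet{Loj84}.

Lemma~\ref{lem-seq} is a known fact about series. Versions of it appear in \citet{Alber98} and \citet{Mairal13}, and \citet{Bottou98} similarly studies the increments of the squared gradient norm. Lemma~\ref{lem-finite} adapts a principle from the theory of hyperplane arrangements: a weighted sum of logarithms of linear forms has isolated critical points when certain partial sums of the weights are nonzero \citep[see][]{Varchenko12}. Non-isolated critical points of such sums are studied by \citet{Cohen09}. We prove both lemmas directly.

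Iterates of averaging methods are known to diverge in other settings. \citet{Bolte22} construct smooth convex examples for Frank--Wolfe, and \citet{Moon26} treats fictitious play in zero-sum games. In our example the objective is an LDA posterior and the oscillation is driven by the sampling error. Without sampling error, \citet{Harks26} does obtain the rate $O(1/t)$ in distance, for monotone problems on polytopes under a coercivity condition. We know of no earlier complete proof, or refutation, of the convergence theorem for OPE.

\section{Posterior inference with OPE}\label{sec-ope}

\subsection{MAP inference of topic mixtures}

An input consists of topics $\mbf{\beta}_1,\dots,\mbf{\beta}_K$, which are probability vectors on a finite vocabulary, a Dirichlet parameter $\alpha>0$, and a document $\mbf{d}$ in which term $j$ occurs $d_j$ times. Sums over $j$ run over the terms that occur, so the $d_j$ are positive integers. Each such term is assumed to have positive probability under some topic, since otherwise the document has likelihood zero. The problem is to maximize $f=g_1+g_2$ over $\D$, where
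\[
g_1(\bth)=\sum_j d_j\log\sum_{k=1}^K\theta_k\beta_{kj},\qquad
g_2(\bth)=(\alpha-1)\sum_{k=1}^K\log\theta_k .
\]
Both functions are smooth on a neighborhood of $\D$. The \emph{gap} at $\bth\in\D$ is
\begin{equation}\label{eq-gap}
G(\bth)=\max_{\mbf{x}\in\D}\langle f'(\bth),\mbf{x}-\bth\rangle
=\sum_k(\theta_k-\epsilon)\Big(\max_l\partial_lf(\bth)-\partial_kf(\bth)\Big)\ \ge 0 .
\end{equation}
It is Lipschitz, being a maximum of $K$ smooth functions, one for each vertex. A point is \emph{stationary} if its gap is zero, that is, if $\partial_kf(\bth)$ is maximal for every $k$ with $\theta_k>\epsilon$. Every local maximum is stationary. Note that stationarity cannot be taken to mean $f'(\bth)=0$, because $\langle f'(\bth),\bth\rangle$ is the constant $\sum_jd_j+K(\alpha-1)$, which is in general nonzero.

Algorithm~\ref{alg-ope} recalls OPE. Our theorem and propositions hold for every starting point and every way of breaking ties between vertices.

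\begin{algorithm}[ht]
\caption{OPE \citep{ThanD15}}
\label{alg-ope}
\begin{algorithmic}
\STATE Start from any $\bth_1\in\D$.
\FOR{$t=1,2,\dots$}
\STATE Toss an independent fair coin $X_t\in\{1,-1\}$. Let $f_t=g_1$ if $X_t=1$, and $f_t=g_2$ otherwise.
\STATE $F_t:=\frac2t(f_1+\dots+f_t)$
\STATE $\mbf{e}_t:=$ a vertex $\mbf{x}$ of $\D$ that maximizes $\langle F_t'(\bth_t),\mbf{x}\rangle$
\STATE $\bth_{t+1}:=\bth_t+(\mbf{e}_t-\bth_t)/t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $S_t=X_1+\dots+X_t$, $\sigma_t=S_t/t$ and $G_t=G(\bth_t)$. Counting the two kinds of tosses gives
\begin{equation}\label{eq-F}
F_t=f+\sigma_t(g_1-g_2).
\end{equation}

\subsection{Convergence analysis}

We begin with two lemmas. The second is used only in the last part of the theorem.

\begin{lemma}\label{lem-seq}
If $a_t\ge0$, $\sum_ta_t/t<\infty$ and $|a_{t+1}-a_t|\le C/t$ for all $t$, then $a_t\to0$.
\end{lemma}

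\begin{proof}
The increments $|a_{t+1}^2-a_t^2|\le 2Ca_t/t+C^2/t^2$ are summable, so $a_t$ has a limit. The limit is zero because $\sum_t1/t$ diverges.
\end{proof}

Call $\alpha$ \emph{exceptional} if $\alpha=p/q$ for some integers $1\le p\le q<K$. Thus no $\alpha\le1/K$, no $\alpha>1$ and no irrational $\alpha$ is exceptional.

We will use one textbook fact, a case of Chevalley's theorem \citep[Lecture~3]{Harris92}: if a subset of $\mathbb{C}^m$ is defined by finitely many polynomial conditions $P=0$ and $Q\ne0$, then its projection to each coordinate is finite or cofinite. In particular, such a set is finite if it is bounded.

\begin{lemma}\label{lem-finite}
If $\alpha$ is not exceptional, then $f$ has finitely many stationary points in $\D$.
\end{lemma}

\begin{proof}
Up to relabeling the topics, it is enough to treat the stationary points with $\theta_k>\epsilon$ exactly for $k\le m$. Use the coordinates $\mbf{x}=(\theta_1,\dots,\theta_m)$ on that face of $\D$. The linear form $\ell_0(\mbf{x})=(x_1+\dots+x_m)/(1-(K-m)\epsilon)$ equals $1$ on the face, so every affine function agrees there with a linear form. Hence, on the face and up to a constant, $f$ equals
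\[
\phi(\mbf{x})=\sum_{i=0}^n w_i\log\ell_i(\mbf{x})
\]
with linear forms $\ell_i$ that are positive on the face. Here $\ell_i(\mbf{x})=x_i$ and $w_i=\alpha-1$ for $1\le i\le m$, the weights with $i>m$ are the integers $d_j$, and we choose $w_0$ so that $\sum_iw_i=0$.

At a stationary point, the derivative of $\phi$ vanishes along the face. It also vanishes along $\mbf{x}$, by the choice of $w_0$. So $\phi'(\mbf{x})=0$, which means
\begin{equation}\label{eq-crit}
\sum_{i=0}^n w_i\,\frac{\ell_i(\mbf{y})}{\ell_i(\mbf{x})}=0\qquad\text{for all }\mbf{y}\in\mathbb{C}^m .
\end{equation}
This condition is unchanged by scaling $\mbf{x}$. Therefore $\mbf{x}\mapsto\mbf{x}/x_1$ maps our stationary points injectively into
\[
Z=\{\mbf{x}\in\mathbb{C}^m:\ x_1=1,\ \ell_i(\mbf{x})\neq0\text{ for all }i,\text{ and (\ref{eq-crit}) holds}\}.
\]
After clearing denominators, the fact above applies to $Z$. It remains to show that $Z$ is bounded.

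If it is not, then along some sequence in $Z$ the vectors $\mbf{x}/\|\mbf{x}\|$ tend to a unit vector $\mbf{y}$ with $y_1=0$. Apply (\ref{eq-crit}) to $\mbf{x}/\|\mbf{x}\|$ and this $\mbf{y}$. In the limit,
\[
\sum_{i:\,\ell_i(\mbf{y})\ne0}w_i=0,\qquad\text{and hence also}\qquad\sum_{i:\,\ell_i(\mbf{y})=0}w_i=0 .
\]
Each sum contains at least one of $w_1,\dots,w_m$, because $\mbf{y}\neq0$ and $y_1=0$. The sum that does not contain $w_0$ therefore reads $q(\alpha-1)+N=0$, with integers $1\le q<m$ and $N\ge0$. So $\alpha=(q-N)/q$ is exceptional, a contradiction.
\end{proof}

\begin{theorem}[Convergence]\label{thm-main}
For every input, Algorithm~\ref{alg-ope} has the following properties almost surely.
\begin{enumerate}
\item $F_t\to f$ and $F_t'\to f'$ uniformly on $\D$.
\item $\|\bth_{t+1}-\bth_t\|=O(1/t)$, the values $f(\bth_t)$ converge, and $G_t\to0$. Hence every limit point of $(\bth_t)$ is stationary.
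\item If $\alpha$ is not exceptional, then $\bth_t$ converges to a stationary point.
\end{enumerate}
\end{theorem}

\begin{proof}
The steps are $O(1/t)$ because $\D$ is bounded. By (\ref{eq-F}), the functions $\langle F_t'(\bth_t),\mbf{x}-\bth_t\rangle$ and $\langle f'(\bth_t),\mbf{x}-\bth_t\rangle$ of $\mbf{x}\in\D$ differ by $O(|\sigma_t|)$. Since $\mbf{e}_t$ maximizes the first, the value of the second at $\mbf{e}_t$ is $G_t+O(|\sigma_t|)$. Taylor's formula now gives
\begin{equation}\label{eq-step}
f(\bth_{t+1})-f(\bth_t)=\frac{G_t}{t}+O\Big(\frac{|\sigma_t|}{t}+\frac1{t^2}\Big).
\end{equation}
From $\mathbb{E}\,\sigma_t^2=1/t$ we get $\mathbb{E}\sum_t|\sigma_t|/t\le\sum_tt^{-3/2}<\infty$. So $\sum_t|\sigma_t|/t<\infty$ almost surely, and we fix such a run. The error terms in (\ref{eq-step}) are then summable. As $f$ is bounded and $G_t\ge0$, summing (\ref{eq-step}) shows that $\sum_tG_t/t<\infty$, and then that $f(\bth_t)$ converges.

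Put $a_t=G_t+|\sigma_t|$. We have just seen that $\sum_ta_t/t<\infty$. Also $|a_{t+1}-a_t|=O(1/t)$, because $G$ is Lipschitz and $\sigma_{t+1}-\sigma_t=(X_{t+1}-\sigma_t)/(t+1)$. Lemma~\ref{lem-seq} gives $\sigma_t\to0$ and $G_t\to0$. With (\ref{eq-F}), this proves parts 1 and 2.

If $\alpha$ is not exceptional, then $(\bth_t)$ has finitely many limit points by Lemma~\ref{lem-finite}. Surround them by disjoint closed balls. Eventually $\bth_t$ lies in their union, and its steps are too short to pass from one ball to another. So there is only one limit point, which proves part 3.
\end{proof}

\subsection{Comparison with the original proof}

Table~\ref{tab-compare} shows what becomes of each assertion. Our proof keeps the identity (\ref{eq-F}) and the summation of Taylor estimates from \citet{ThanD15}. It differs in the following ways.

\begin{itemize}
\item[-] The original uses the strong law of large numbers, together with a lemma that $|S_t|\le t^v$ eventually for some $v<1$. Both are replaced by $\mathbb{E}\,\sigma_t^2=1/t$. The convergence of $\sigma_t$ comes out together with that of the gap.
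\item[-] The original infers $a_t\to0$ from $\sum_ta_t/t<\infty$ alone, which fails for the indicator of the perfect squares. We use the gap of $f$ in place of that of $F_t$. Since it is a fixed Lipschitz function of the iterate, Lemma~\ref{lem-seq} applies at once.
\item[-] The original ends with a case analysis on $\mbf{e}_t-\bth_t$. None is needed, since a zero gap is the stationarity condition itself.
\item[-] The original derives convergence from steps of length $O(1/t)$. Such steps need not be summable. Proposition~\ref{prop-nolimit} shows that some further information about $f$, such as Lemma~\ref{lem-finite}, is unavoidable.
\end{itemize}

\begin{table}[ht]
\caption{The assertions of the original theorem. All statements hold almost surely.}
\label{tab-compare}
\begin{center}\small
\begin{tabular}{lll}
\hline
Assertion & Status & Reference\\
\hline
(A) $F_t\to f$ & true, uniformly & Theorem~\ref{thm-main}\\
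(B) limit points are stationary & true & Theorem~\ref{thm-main}\\
(B) the limit exists & true if $\alpha$ is not exceptional & Theorem~\ref{thm-main}\\
 & false in general & Proposition~\ref{prop-nolimit}\\
(C) for the length of a step & true & Theorem~\ref{thm-main}\\
(C) for distance, value or gap & true at a nondegenerate vertex & Proposition~\ref{prop-upper}\\
 & false in general & Example~\ref{ex-rate}\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Extension to non-convex optimization}

The form of the LDA posterior was used only in Lemma~\ref{lem-finite}. Let $g_1$ and $g_2$ be any functions with Lipschitz gradients on a compact convex subset of $\mathbb{R}^K$. The gap is then a supremum of uniformly Lipschitz functions, so parts 1 and 2 of Theorem~\ref{thm-main} hold with the same proof. The iterates converge whenever $g_1+g_2$ has finitely many stationary points.

\section{Sharpness of the convergence theorem}\label{sec-sharp}

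We return to LDA. Note that OPE chooses a vertex $\mbf{v}_k$ for which $\partial_kF_t(\bth_t)$ is maximal. Let the \emph{count} $N_k(t)$ be the number of $s\le t$ with $\mbf{e}_s=\mbf{v}_k$. The update gives $\bth_{t+1}=(\mbf{e}_1+\dots+\mbf{e}_t)/t$, that is,
\begin{equation}\label{eq-count}
\theta_{t+1,k}=\epsilon+(1-K\epsilon)N_k(t)/t .
\end{equation}
Put $\rho_t=\sqrt{(\log\log t)/t}$ for $t\ge16$. The law of the iterated logarithm states that, almost surely,
\begin{equation}\label{eq-lil}
\limsup_t\sigma_t/\rho_t=\sqrt2,\qquad\liminf_t\sigma_t/\rho_t=-\sqrt2 .
\end{equation}
This and the other standard facts of probability used below can be found in \citet{Durrett19}. We consider only runs for which (\ref{eq-lil}) and the conclusions of Theorem~\ref{thm-main} hold.

\subsection{Speed of convergence}

\begin{proposition}[Lower bound]\label{prop-lower}
Let $\alpha\ne1$. Almost surely, if $\bth_t\to\bth^*$ and $\epsilon<\theta_k^*<\theta_l^*$ for some $k$ and $l$, then $\limsup_t\|\bth_t-\bth^*\|/\rho_t>0$.
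\end{proposition}

\begin{proof}
Suppose that $\|\bth_t-\bth^*\|=o(\rho_t)$. The limit is stationary, so $\partial_kf(\bth^*)=\partial_lf(\bth^*)$. Writing (\ref{eq-F}) as $F_t=(1+\sigma_t)f-2\sigma_tg_2$, we get
\[
\partial_kF_t(\bth_t)-\partial_lF_t(\bth_t)=\gamma\sigma_t+o(\rho_t),\qquad
\gamma=2(1-\alpha)\Big(\frac1{\theta_k^*}-\frac1{\theta_l^*}\Big)\ne0 .
\]
The left side is at most zero when $\mbf{v}_l$ is chosen. So $\gamma S_s\le o(s\rho_s)$ along the times $s$ with $\mbf{e}_s=\mbf{v}_l$.

By (\ref{eq-count}), $N_l(t)=\mu t+o(t\rho_t)$ with $\mu>0$. Given a large $t$, let $s\le t$ be the last time that $\mbf{v}_l$ was chosen. Then $s\to\infty$ with $t$, and $N_l(s)=N_l(t)$ gives $t-s=o(t\rho_t)$, since $t\rho_t$ is increasing. As $|S_t-S_s|\le t-s$, we obtain $\gamma S_t\le o(t\rho_t)$ along all $t$. This contradicts (\ref{eq-lil}).
\end{proof}

\begin{example}[Failure of the rate $O(1/t)$]\label{ex-rate}
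Take $K=2$, $\mbf{\beta}_1=(1,0)$, $\mbf{\beta}_2=(0,1)$, $\mbf{d}=(2,1)$, $\alpha=1/2$ and $\epsilon<1/4$. Then
\[
f(\bth)=\tfrac32\log\theta_1+\tfrac12\log\theta_2 ,
\]
whose only stationary point is $\bth^*=(3/4,1/4)$. Theorem~\ref{thm-main} gives $\bth_t\to\bth^*$. This point is interior to the segment $\overline{\Delta}_2$, and the second derivative of $f$ along the segment is negative. So near $\bth^*$ we have $G(\bth)\ge c\|\bth-\bth^*\|$ and $f(\bth^*)-f(\bth)\ge c\|\bth-\bth^*\|^2$ for some $c>0$. By Proposition~\ref{prop-lower}, almost surely each of
\[
\frac{\|\bth_t-\bth^*\|}{\rho_t},\qquad\frac{G_t}{\rho_t},\qquad\frac{f(\bth^*)-f(\bth_t)}{\rho_t^2}
\]
has a positive upper limit. Since $t\rho_t^2=\log\log t\to\infty$, none of the three numerators is $O(1/t)$.
\end{example}

These orders are also upper bounds under a standard condition. For a stationary point $\bth^*$, put $I=\{k:\theta_k^*>\epsilon\}$. Let $P$ be the face of $\D$ with vertices $\mbf{v}_k$, $k\in I$, and let $U$ be the linear space parallel to $P$. Call $\bth^*$ \emph{nondegenerate} if $\partial_kf(\bth^*)$ is maximal only for $k\in I$, and the Hessian of $f$ at $\bth^*$ restricts to a nonsingular quadratic form on $U$. No concavity is assumed.

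\begin{proposition}[Upper bound]\label{prop-upper}
Almost surely, if $\bth_t$ converges to a nondegenerate stationary point $\bth^*$, then
\[
\|\bth_t-\bth^*\|=O(\rho_t),\qquad G_t=O(\rho_t),\qquad |f(\bth^*)-f(\bth_t)|=O(\rho_t^2).
\]
If moreover $\bth^*$ is a vertex, all three quantities are $O(1/t)$.
\end{proposition}

\begin{proof}
Since $F_t'(\bth_t)\to f'(\bth^*)$, eventually $\mbf{e}_t\in P$. By (\ref{eq-count}), $\bth_t$ is within $O(1/t)$ of $P$. This settles the case of a vertex.

Let $\mbf{x}\in P$ be near $\bth^*$. By (\ref{eq-gap}), $G(\mbf{x})$ is at least a constant times $\max_{k,l\in I}|\partial_kf(\mbf{x})-\partial_lf(\mbf{x})|$, and hence at least a constant times the norm of the projection of $f'(\mbf{x})$ on $U$. That projection vanishes at $\bth^*$, and its derivative along $U$ is invertible there. So $\|\mbf{x}-\bth^*\|=O(G(\mbf{x}))$ and $f(\bth^*)-f(\mbf{x})=O(\|\mbf{x}-\bth^*\|^2)$. Apply this to the point of $P$ nearest to $\bth_t$. With $h_t=f(\bth^*)-f(\bth_t)$, we get
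\begin{equation}\label{eq-local}
\|\bth_t-\bth^*\|=O(G_t+1/t),\qquad |h_t|=O(G_t^2+1/t).
\end{equation}
It remains to prove $G_t=O(\rho_t)$.

By (\ref{eq-step}) and (\ref{eq-lil}), there is $A\ge1$ such that $h_t-h_{t+1}\ge G_t/(2t)$ whenever $G_t>A\rho_t$. Call such times \emph{bad}. At a large bad time $1/t\le G_t^2$, so $h_t$ and $h_{t+1}=h_t+O(1/t)$ are both $O(G_t^2)$. Put $\psi_t=\operatorname{sign}(h_t)\sqrt{|h_t|}$. Then for some $c>0$ and all large bad $t$,
\begin{equation}\label{eq-psi}
\psi_t-\psi_{t+1}=\int_{h_{t+1}}^{h_t}\frac{du}{2\sqrt{|u|}}\ \ge\ \frac ct .
\end{equation}
Since $\psi_t$ is bounded, infinitely many times are not bad. So every large bad $t$ lies between two consecutive times $a<b$ that are not bad. Both $G_{a+1}$ and $G_b$ are $O(\rho_a)$, and by (\ref{eq-local}) so are $\psi_{a+1}$ and $\psi_b$. Summing (\ref{eq-psi}) over the times between $a$ and $b$ gives $\sum_{s=a}^{b-1}1/s=O(\rho_a)$. Therefore $b/a\to1$, and
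\[
G_t\le G_a+O\Big(\sum_{s=a}^{b-1}\frac1s\Big)=O(\rho_a)=O(\rho_t).\qedhere
\]
\end{proof}

\subsection{Inputs on which OPE has no limit}

We now build a posterior with a whole segment of maximizers. The sign of $\sigma_t$ decides in which direction OPE moves along the segment, however small $|\sigma_t|$ is.

\begin{proposition}\label{prop-nolimit}
Let $\alpha=p/q$ with integers $1\le p<q$, let $K=2q$, and let $0<\epsilon<1/K$. There are topics and a document for which, almost surely, $\bth_t$ does not converge.
\end{proposition}

\begin{proof}
\emph{The input.} Split the topics into two blocks of size $q$. Write $B'$ for the block other than $B$, and $\bar\theta_B$ for the mean of $\theta_k$ over $k\in B$. Fix an integer $M\ge\epsilon^{-2}$ and put $\kappa=1/(1+2q(q-1))$. We specify each term by its linear form $\sum_k\theta_k\beta_{kj}$.
\begin{itemize}
\item[-] For each block $B$, one term has the form $\kappa\sum_{k\in B}\theta_k$ and occurs $q-p$ times.
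\item[-] For each ordered pair $k\ne l$ in one block, one term has the form $\kappa(\sum_{i=1}^K\theta_i+\theta_k-\theta_l)$ and occurs $M$ times.
\end{itemize}
The coefficients are nonnegative and the forms add up to $\sum_i\theta_i$, so each $\mbf{\beta}_k$ is a probability vector. On $\D$, up to a constant,
\[
g_1(\bth)=\sum_B\Big(q(1-\alpha)\log\bar\theta_B+M\sum_{k,l\in B,\ k<l}\log\big(1-(\theta_k-\theta_l)^2\big)\Big).
\]
Differentiating this expression in place of $g_1$ shifts all partial derivatives equally, and so does not affect the choice of vertex. With $\chi(u)=2u/(1-u^2)$, it gives for $k\in B$
\begin{align*}
\partial_kF_t(\bth)&=\frac{2(1-\alpha)\sigma_t}{\bar\theta_B}+R_B(\theta_k),\\
R_B(z)&=(1+\sigma_t)M\sum_{l\in B}\chi(\theta_l-z)-(1-\sigma_t)(1-\alpha)\Big(\frac1z-\frac1{\bar\theta_B}\Big).
\end{align*}

\emph{The choices of OPE.} We consider only times $t\ge2$ from which on $|\sigma_t|\le1/2$. Put $\delta=qM-\frac32\epsilon^{-2}>0$. Since $\chi(0)=0$ and $\chi'\ge2$, we have $R_B'\le-\delta$ on $[\epsilon,1]$, and $R_B(z)\ge\delta(\bar\theta_B-z)\ge0$ at $z=\min_{k\in B}\theta_k$. Call a block \emph{level} if its counts are all equal. In that case $R_B(\theta_k)=0$ for $k\in B$. By (\ref{eq-count}), each step therefore obeys two rules, in terms of the counts before the step.
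\begin{itemize}
\item[(a)] The chosen topic has the least count in its block.
\item[(b)] Suppose that the chosen topic lies in a level block $B$. Then the mean count in $B$ is at most that in $B'$ if $\sigma_t>0$, and at least that in $B'$ if $\sigma_t<0$.
\end{itemize}
Let $m_B(t)=\max_{k\in B}N_k(t)$. By (a), $m_B$ can rise only when $B$ is level, and $m_B$ is then the mean count in $B$.

\emph{The coin tosses.} Call $[n,2n]$ \emph{positive} if $S_t>0$ throughout it, and \emph{negative} if $S_t<0$ throughout it. By Kolmogorov's maximal inequality, $\max_{i\le n}|S_{n+i}-S_n|<2\sqrt n$ with probability at least $3/4$, and this event is independent of $S_n$. So $[n,2n]$ is positive with probability at least $\frac34\Pr(S_n\ge2\sqrt n)$, which has a positive limit by the central limit theorem. Hence the event that infinitely many of these intervals are positive has positive probability. It is invariant under finite permutations of the tosses, so its probability is $1$ by the Hewitt--Savage zero-one law. By symmetry, the same holds for negative intervals.

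\emph{The contradiction.} Fix a run with infinitely many intervals of both kinds, and suppose that $\bth_t$ converges. Then $m_B(t)/t$ has a limit $\mu_B$ for each block, and the two limits are not both zero. If $\mu_B>0$, then $m_B$ rises in $[n,2n]$ for every large $n$.

In a positive interval, (b) allows $m_B$ to rise only when $m_B\le m_{B'}$. This excludes $\mu_B>\mu_{B'}$, so $\mu_B=\mu_{B'}>0$.

Both maxima therefore rise infinitely often, and each block is level at some late time. From then on its counts differ by at most one, by (a), so its mean count exceeds its maximum count minus one. In a late negative interval, (b) thus allows $m_B$ to rise only when $m_B\ge m_{B'}$. Whichever maximum rises first becomes strictly larger than the other, and the other cannot rise in that interval at all. This contradicts $\mu_B=\mu_{B'}>0$.
\end{proof}

For $\alpha=1$, take two identical topics. Then $F_t$ is constant on $\overline{\Delta}_2$, and ties can be broken so that $\bth_t$ oscillates. Together with Theorem~\ref{thm-main}, these examples determine the range of (B): \emph{for a fixed $\alpha>0$, OPE converges almost surely for every number of topics, every input and every way of breaking ties if and only if $\alpha>1$ or $\alpha$ is irrational.}

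\section{Conclusion}\label{sec-concl}

The basic guarantee for OPE has an elementary proof. The sum of the gap and the sampling error is summable against $1/t$ and changes by $O(1/t)$ per step, so it tends to zero. The iterates converge for every non-exceptional $\alpha$, including the value $1/K$ used in the experiments of \citet{ThanD15}. The unrestricted convergence claim and the rate $O(1/t)$ are false. At a nondegenerate limit, the objective values attain the claimed rate up to a factor $\log\log t$, which cannot be removed in general. We have not addressed rates at degenerate limits or rates in expectation.

\end{document}
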